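# Online Resource Allocation with an Endogenous Markov State: Two Isolated Rates and a Continuum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online resource allocation in which actions steer a finite Markov state, and ask how fast the regret of the best policy against the fluid LP can grow with the horizon $T$. Earlier work assumes a unique fluid optimum and finds the rates $1$, $\sqrt T$ and $T$. We determine all possible regret exponents, without assuming uniqueness, nondegeneracy or irreducibility. Over communicating instances, and over a larger class that we call recoverable, the set of exponents is exactly $[0,1/8]\cup\{1/4,1/2\}$. An index computable in polynomial time decides which of these three parts an instance belongs to. A lexicographic re-solving policy with $O(\log\log T)$ LP solves attains the rates $\sqrt T$ and $T^{1/4}$ when they apply, and $O(T^{1/8})$ otherwise. The continuum arises because a good policy may inject noise on purpose. Over all instances, the set of exponents is exactly $[0,1/2]\cup\{1\}$, and it is undecidable whether the regret is bounded or linear. Finally, for every communicating instance we identify the coefficient of $\sqrt T$ as the value of a Gaussian control problem. This gives a benchmark with error $o(\sqrt T)$.

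## 1 Introduction

Picture a provider that has prepaid daily token quotas on several clusters and bills its users by the token. Every routing rule that uses up the quotas by the end of the day earns the same amount on paper, so the planning LP has many optimal solutions. These rules are not equally good in operation. Each moves the cluster loads at random, and the loads affect later consumption. The provider can offset the resulting imbalance by using another rule for a while. That rule creates an imbalance of its own, which must be offset in turn.

Chen (2026) introduced a model for such systems by adding a controlled Markov state to online resource allocation. That paper measures regret against a fluid LP and assumes throughout that the stationary version of this LP has a unique optimum. It proves $O(1)$ regret when the optimum is nondegenerate and induces an irreducible kernel. The worst-case rate becomes $\sqrt T$ without nondegeneracy and $T$ without irreducibility. The paper leaves open the construction of a tighter benchmark.

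We remove all three regularity conditions. We ask which regret rates occur, what determines them, and how the benchmark should be corrected.

### 1.1 Main contributions

**The possible rates.** Let $R(T)$ be one plus the regret of the best policy. The *regret exponent* of an instance is $\limsup_{T\to\infty}\log R(T)/\log T$. An instance is *recoverable* if the states used by optimal fluid solutions can be reached with probability one from the initial state and from each other. This covers all communicating instances and all instances in the positive results of Chen (2026).

**Theorem 1.1.**

1. The regret exponents of recoverable instances form exactly the set $[0,\tfrac18]\cup\{\tfrac14,\tfrac12\}$. The same holds for communicating instances.
2. The regret exponents of arbitrary instances form exactly the set $[0,\tfrac12]\cup\{1\}$.

In each case, every listed value $\alpha$ is attained by an instance with $R(T)=\Theta(T^\alpha)$.

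For example, no communicating instance has regret $\Theta(T^{1/3})$ or $\Theta(T^{1/5})$. On the other hand, there is one with 21 states and consumptions in $\{0,1,2\}$ whose regret is $\Theta(T^{1/12})$.

**Depth and tie-breaking.** We attach to each instance a *depth* $d\in\{1,2,\dots,\infty\}$. It measures how many times noise can be passed on to other fluid-optimal actions before it causes a loss. Our policy, lexicographic infrequent re-solving (LIR), breaks ties in the LP according to this structure. Table 1 summarizes the results.

*Table 1. Regret relative to the fluid benchmark.*

| Instance | Best policy | Guarantee for LIR |
|---|---|---|
| Recoverable, $d=1$ | $\Theta(\sqrt T)$ on every instance | $O(\sqrt T)$ |
| Recoverable, $d=2$ | $\Theta(T^{1/4})$ on every instance | $O(T^{1/4})$ |
| Recoverable, $d\ge3$ | exponents fill $[0,1/8]$ | $O(T^{2^{-d}})$, or $O(\log\log T)$ if $d=\infty$ |
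| Arbitrary | exponents fill $[0,1/2]\cup\{1\}$ | none |

**Deliberate noise.** The guarantee for LIR suggests that the exponents should be $1/2,1/4,1/8,1/16,\dots$. This pattern fails from the third term on. The cost of an imbalance is then concave in its size, so it can pay to keep injecting noise in the hope that the imbalance becomes harmless. The chance of failure is governed by the exit time of a random walk from a cone, whose exponent varies continuously with the cone.

**Irreversible transitions.** Without recoverability, no algorithm can distinguish bounded from linear regret. Hence no checkable regularity condition characterizes the instances with sublinear regret.

**A tighter benchmark.** For every communicating instance, the optimal reward is $TG-\kappa\sqrt T+o(\sqrt T)$. Here $G$ is the stationary LP value and $\kappa$ is the value of a Gaussian control problem that does not involve $T$.

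### 1.2 Related work

With finitely many request types and no state, the gap to the fluid LP is $O(1)$ under nondegeneracy (Jasin and Kumar, 2012) and can be of order $\sqrt T$ otherwise. Constant regret is still attainable against the hindsight optimum (Arlotto and Gurvich, 2019; Bumpensanti and Wang, 2020; Vera and Banerjee, 2021). Our re-solving schedule is of the type used by Bumpensanti and Wang (2020) and Chen (2026). Intermediate polynomial rates against hindsight are known for continuous request distributions with little mass near a threshold (Besbes et al., 2025; Zhang, 2026). Our instances are finite, and the mechanism is different.

Li et al. (2026) show that tie-breaking can change revenue by order $\sqrt T$ under multinomial logit choice. They also construct a Gaussian benchmark with constant error for that model. Yan et al. (2025) obtain a sharp Gaussian correction for degenerate restless bandits with a unique optimum. Our error term is weaker than theirs, but it needs neither a particular choice model nor uniqueness. Optimizing adaptively over covariances is also the idea behind Peng's nonlinear central limit theorem (Peng, 2019).

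**Tools from other areas.** Our definition of depth resembles facial reduction (Borwein and Wolkowicz, 1981), where the number of steps also produces exponents $2^{-d}$ (Sturm, 2000). Brázdil et al. (2019) use the noise of zero-drift strategies to prove a gap between linear and quadratic termination times in counter systems. Exit exponents of cones are classical (Spitzer, 1958; Denisov and Wachtel, 2015). Alexander (2013) and Gurel-Gurevich et al. (2014) study controlled walks that try to end at a target. Random checking of a simulated counter machine is a standard route to undecidability; see, for example, Abdulla et al. (2016).

## 2 Model and benchmarks

We use the model of Chen (2026). An instance has finite sets of states $s$, request types $j$ and actions $a$. It specifies a prior with $p_j>0$, rewards $r(s,j,a)\ge0$, consumptions $c(s,j,a)\in\mathbb R_+^m$, a kernel $P(\cdot\mid s,a)$, an initial state $s_1$ and a vector $\rho\in\mathbb R^m_{++}$. These data are known and do not depend on $T$.

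The initial inventory is $T\rho$. In each of $T$ rounds, the decision maker sees the state and a fresh request drawn from $p$ and picks an action. The state then moves according to $P$. A null action earns and consumes nothing, and every other action consumes something. Once a round ends with some inventory at or below zero, its reward is kept and only the null action is allowed afterwards. Let $V_T^*$ be the largest expected reward of a nonanticipating, possibly randomized policy. It is attained by a deterministic policy.

From now on, $C$ and $c$ denote positive constants that depend only on the instance and may change from line to line. For a vector $z$ and an index set $Q$, we write $z(Q)=\sum_{e\in Q}z_e$.

### 2.1 The stationary LP

Call $x=(s,j)$ a *position* and $e=(x,a)$ a *decision*. Let $r_e$ be the reward of $e$ and $P_e$ the law of the next position. We treat time as an extra resource and put $\bar c_e=(1,c(s,j,a))$ and $\bar\rho=(1,\rho)$. With $\delta$ denoting unit vectors, define the columns

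$$A_e=(\delta_x-P_e,\ \bar c_e)\ \text{ for each decision } e=(x,a),\qquad A_i=(0,\delta_i)\ \text{ for } i=1,\dots,m.$$

The $A_i$ are slack columns and have zero reward. We identify $y\in\mathbb R^{m+1}$ with $(0,y)$. The stationary LP of Chen (2026) then reads

$$G=\max\{r\cdot z:\ Az=\bar\rho,\ z\ge0\}.\tag{1}$$

The regret of a policy is the value $\Phi_T$ of the transient fluid LP minus the policy's expected reward. We use only the bounds

$$V_T^*\le\Phi_T,\qquad (T-1)G\le\Phi_T\le TG+O(1).$$

The first and last are Lemmas 2.1 and 2.2 of Chen (2026). For the middle one, insert into the transient LP $T-1$ times an optimum of (1), together with a terminal null round at $s_1$. We set $R(T)=1+\Phi_T-V_T^*$.

### 2.2 Noise

The *noise* of round $t$ is $(P_{e_t}-\delta_{x_{t+1}},0)$, a bounded martingale difference. Over any stretch of rounds, let $N$ count the decisions and let $M$ be the total noise. Telescoping gives

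$$AN+M=\sum_eN_e\bar c_e+O(1).\tag{2}$$

For the whole horizon, we also give $N$ slack entries, equal to the positive parts of the final inventories. Then, on every path,

$$AN+M=T\bar\rho+O(1).\tag{3}$$

## 3 Recoverability and depth

Let $F_0$ be the set of columns used by some optimal solution of (1). Let $\mathcal R$ be the set of states that occur in the decisions of $F_0$.

**Definition 3.1.** An instance is *recoverable* if, ignoring resources, each state of $\mathcal R$ can be reached with probability one from $s_1$ and from every other state of $\mathcal R$. It is *communicating* if every state can be so reached from every other state.

The travel in this definition may use suboptimal actions. In particular, optimal solutions may induce reducible kernels.

**Definition 3.2.** Starting from $F_0$, define for $k=0,1,\dots$:

- $L_k$, the linear span of the columns in $F_k$;
- $Q_k$, the slacks in $F_k$ together with the decisions in $F_k$ whose noise lies in $L_k$ almost surely;
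- $F_{k+1}$, the union of the supports of all feasible solutions of (1) supported in $Q_k$.

The *depth* $d$ is the first $k$ with $F_k=\emptyset$, and $d=\infty$ if there is none.

Noise in $L_k$ can be cancelled by adjusting the use of the columns of $F_k$. Thus $F_1$ consists of the optimal plans whose noise can be cancelled by optimal plans, $F_2$ of those whose noise can be cancelled within $F_1$, and so on.

**Proposition 3.3.** For rational data, the depth and the sets $F_k$ can be computed in polynomial time. If (1) has a unique optimum, or if $P$ is irreducible and independent of the action, then $d\in\{1,\infty\}$.

This explains why the intermediate rates appear neither under uniqueness nor in the state-free problem.

## 4 Lexicographic infrequent re-solving

### 4.1 Algorithm

A *circulation* is a nonnegative vector $w$ on decisions with $\sum_{e=(x,a)}w_e(\delta_x-P_e)=0$. A *mode* is a deterministic stationary policy on one of its recurrent classes. We identify it with its stationary circulation $\mu$ of mass one.

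Every circulation is a sum $\sum_\mu n_\mu\mu$ of boundedly many modes. Indeed, choose a supported decision at each supported position and take a recurrent class of the resulting policy. Subtract the largest possible multiple of that mode, which shrinks the support, and repeat.

To *execute* $w$, go through its modes in turn, travel to the class of $\mu$, and run $\mu$ for $\lfloor n_\mu\rfloor$ rounds. A recurrent class contains all requests at each of its states, so it suffices to travel to a state. In a finite model, a target that can be reached almost surely can be reached by a stationary policy. The travel time then has a geometric tail.

For $y\in\mathbb R_+^{m+1}$, consider the circulations supported in $F_0$ with $\sum_ew_e\bar c_e\le y$. Among them, first maximize $r\cdot w$. Then minimize $w(F_0\setminus F_1)$, then $w(F_0\setminus F_2)$, and so on through the distinct nonempty sets $F_k$. Let $w(y)$ be any resulting solution.

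**Algorithm 1 (LIR).** Set $h_0=T$ and $y_0=T\bar\rho$. For $i=0,1,\dots$, while $h_i\ge2$, $y_i>0$ and the process has not stopped:

1. Set $h_{i+1}=h_i^{3/4}$ and $\theta_i=h_{i+1}/h_i$.
2. Execute $(1-\theta_i)\,w(y_i)$.
3. Let $\eta_i$ be the realized minus the planned use of time and resources in step 2. Set $y_{i+1}=\theta_iy_i-\eta_i$.

Afterwards, take the null action.

By induction, $y_i$ is a lower bound on the remaining time and inventory. The algorithm solves $O(\log\log T)$ LPs.

### 4.2 Performance

**Theorem 4.1.** On a recoverable instance, LIR has regret $O(T^{2^{-d}})$ if $d<\infty$ and $O(\log\log T)$ if $d=\infty$.

**Theorem 4.2.** Every instance of depth one has $R(T)=\Omega(\sqrt T)$. Every instance of depth two has $R(T)=\Omega(T^{1/4})$.

Together, these theorems confine the exponent of a recoverable instance to $[0,1/8]\cup\{1/4,1/2\}$.

## 5 A continuum of rates

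### 5.1 Aiming problems

We describe our instances through a simpler game. An *aiming problem* has finitely many *hubs*, each with finitely many *arms*. Pulling an arm draws a step in $\mathbb R^D$ and a next hub from a finitely supported law. Let $S_n$ be the sum of the first $n$ steps, and let $\ell(n)$ be the minimum of $\mathbb E|S_n|$ over adaptive policies.

**Lemma 5.1.** Every aiming problem yields an allocation instance with one request type and $2D$ resources such that

$$1+T-V_T^*=\Theta\big(1+\ell(\lfloor T/2\rfloor)\big).$$

The instance is communicating if there is only one hub. Suppose that $\ell(n)=o(n)$, or that some hub has an arm that stays there with zero step. Then $G=1$, so $R(T)$ has the same order.

### 5.2 The wedge instance

Take one hub and steps in $\mathbb R\times\mathbb R^2\times\mathbb R$. Let $g_1,g_2\in\mathbb R^2$ be unit vectors at angle $\omega\in(0,\pi)$, and let $\mathcal K$ be the convex cone they generate. In Table 2, $\chi$ is a fair sign and $\zeta$ is a step of the simple random walk on $\mathbb Z^2$.

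*Table 2. Arms of the wedge instance.*

| Arm | Step | Chosen by the controller |
|---|---|---|
| cruise | $(\chi,0,0)$ | nothing |
| steer | $(\pm1,\zeta,0)$ | the sign |
| repair | $(0,v,\chi)$ | a unit vector $v\in\mathbb Z^2$ |
| slide | $(0,-g_i,0)$ | $i\in\{1,2\}$ |

**Theorem 5.2.** Let $\beta=\pi/(2\pi-\omega)\in(1/2,1)$. The wedge instance has

$$\ell(n)=\Theta\big(n^{(1-\beta)/4}\big).$$

Without the slide arms, $\ell(n)=\Theta(n^{1/8})$. With only cruise and steer, $\ell(n)=\Theta(n^{1/4})$. With only cruise, $\ell(n)=\Theta(n^{1/2})$.

Here is the intuition. Cruising leaves an error of order $\sqrt n$. Steering converts it into a planar error of order $n^{1/4}$, and repairing converts that into an error of order $n^{1/8}$. However, sliding removes a planar error in $\mathcal K$ at no cost. The controller can therefore steer back and forth until the planar error wanders into $\mathcal K$. This gamble fails with probability about $(n^{1/4}/n^{1/2})^\beta$, and a failure costs about $n^{1/4}$.

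As $\omega$ varies, $(1-\beta)/4$ takes every value in $(0,1/8)$. The right angle gives $1/12$. A single arm with zero step gives exponent $0$. With Lemma 5.1 and Section 4, this proves part 1 of Theorem 1.1.

## 6 Failure of recoverability

**Theorem 6.1.**

1. Every instance has either $R(T)=\Theta(T)$ or $R(T)=O(\sqrt T\log^2T)$.
2. For every $\alpha\in(0,1/2)$, some instance has $R(T)=\Theta(T^\alpha)$.
3. No algorithm can distinguish the rational instances with $R(T)=O(1)$ from those with $R(T)=\Theta(T)$.

These statements, with the examples of exponents $0$ and $1/2$ above, prove part 2 of Theorem 1.1.

## 7 A tighter benchmark

By LP duality, there is a finite set of dual feasible vectors whose lower envelope is the value of (1) for every feasible right-hand side. Let $\Lambda$ consist of its members $\lambda$ with $\lambda\cdot\bar\rho=G$, and put

$$\psi(v)=\max_{\lambda\in\Lambda}\lambda\cdot v.$$

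Let $\Sigma_e$ be the covariance of the noise of decision $e$, and let $\Sigma(w)=\sum_ew_e\Sigma_e$.

A *Gaussian strategy* has finitely many stages and a filtration $(\mathcal G_k)$. In stage $k$ it plays a $\mathcal G_{k-1}$-measurable vector $w_k\ge0$, supported in $F_0$, whose decision part is a circulation. It then observes a $\mathcal G_k$-measurable vector $Z_k$ whose law given $\mathcal G_{k-1}$ is $\mathcal N(0,\Sigma(w_k))$. It must satisfy $A\sum_kw_k=\bar\rho$ almost surely. In words, it assembles an optimal fluid solution piece by piece while watching the noise. Define

$$\kappa=\inf_{\text{Gaussian strategies}}\ \mathbb E\,\psi\Big(\sum_kZ_k\Big)\ \ge 0.$$

**Theorem 7.1.** Every communicating instance satisfies $V_T^*=TG-\kappa\sqrt T+o(\sqrt T)$. Moreover, $\kappa>0$ if and only if $d=1$.

The proof also gives, for each $\varepsilon>0$, a policy that changes its plan a bounded number of times and earns at least $V_T^*-\varepsilon\sqrt T$ for large $T$.

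## 8 Conclusion

We have determined the set of regret exponents of online resource allocation with an endogenous Markov state, with and without recoverability. For communicating instances we have also identified the $\sqrt T$ term of the optimal value.

Two questions remain. At finite depth three or more, we know which exponents occur but have no formula for the exponent of a given instance. We have also assumed that the request prior is known, and the effect of learning it on these rates is open.

## Appendix A. Proofs for Section 3

We first record four facts from linear programming.

- **(F1)** For $k<d$, averaging gives a feasible solution $z^k$ with support exactly $F_k$. Hence $\bar\rho\in L_k$. Every $v\in L_k$ near $\bar\rho$ equals $Az$ for some $z\ge0$ supported in $F_k$ with $|z-z^k|\le C|v-\bar\rho|$.
- **(F2)** By strict complementarity (Goldman and Tucker, 1956), there is $\lambda^*$ with $\lambda^*\cdot\bar\rho=G$ such that $\lambda^*\cdot A_e-r_e$ is zero on $F_0$ and positive elsewhere. So every feasible solution supported in $F_0$ is optimal.
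- **(F3)** If $d\ge2$, apply the same theorem to the columns $Q_0$ with zero objective. It gives $g\perp L_1$ with $g\cdot A_e>0$ on $Q_0\setminus F_1$.
- **(F4)** If $d<\infty$, Farkas' lemma gives $f$ with $f\cdot\bar\rho=1$ and $f\cdot A_e\le0$ on $Q_{d-1}$.

**Proof of Proposition 3.3.** Each $F_k$ is found by solving one LP per column, and $Q_k$ by linear algebra. The sets $F_k$ decrease, and they remain constant once two consecutive ones agree. This proves the first claim.

If $Q_0=F_0$, then $d=\infty$. Suppose instead that some decision lies in $F_0\setminus Q_0$. A unique optimum has support $F_0$, so (F2) gives $F_1=\emptyset$. If $P$ is independent of the action, all decisions at a state have the same noise, so $Q_0$ has no decision at some state. By irreducibility, every feasible solution uses that state. Again $F_1=\emptyset$. ∎

## Appendix B. Proofs for Section 4

### B.1 Execution and sensitivity

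**Lemma B.1.** Execute a circulation $w$ of mass at most $h$, where $h\ge2$, ignoring the limits on time and inventory. Suppose that the travel times have uniformly geometric tails. Let $N$ count the decisions and let $\eta=\sum_e(N_e-w_e)\bar c_e$.

1. We have $|\mathbb EN-w|\le C$, $\ \mathbb E|N-w|^2\le Ch$, and $\mathbb P(|N-w|>C\sqrt{h\log h})\le Ch^{-2}$.
2. If $w$ is supported in $F_0$ and $k<d$, then $\mathbb E\operatorname{dist}(\eta,L_k)\le C\big(1+\sqrt{w(F_0\setminus F_{k+1})}\big)$.

*Proof.* Travel and rounding contribute errors with geometric tails. Consider a run of mode $\mu$ for $n$ rounds, with counts $N^\mu$. The Poisson equation of its irreducible chain writes $N^\mu-n\mu$ as an $n$-step martingale with bounded increments plus $O(1)$. This and Azuma's inequality give part 1.

By (2), the consumption error of this run is $A(N^\mu-n\mu)+M^\mu+O(1)$, where $M^\mu$ is its noise. If $\mu$ is supported in $F_{k+1}\subseteq Q_k$, the first two terms lie in $L_k$. Otherwise $n\le Cw(F_0\setminus F_{k+1})$, because there are finitely many modes. The error then has expected norm at most $C(1+\sqrt n)$. This gives part 2. ∎

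**Lemma B.2.** There is $\varepsilon_0>0$ such that $|y/h-\bar\rho|\le\varepsilon_0$ implies $y>0$ and

$$r\cdot w(y)\ge\lambda^*\cdot y-C\operatorname{dist}(y,L_0),\qquad w(y)(F_0\setminus F_k)\le C\operatorname{dist}(y,L_k)\quad\text{for all }k.$$

*Proof.* If $F_k=\emptyset$, then $L_k=\{0\}$ and the second bound follows from the time constraint. Let $k<d$, and let $y'$ be the projection of $y$ on $L_k\cap\mathbb R^{m+1}$. Then $|y-y'|\le C\operatorname{dist}(y,L_k)$, since both sides are seminorms in $y$ with the same kernel. Also $|y'/h-\bar\rho|\le\varepsilon_0$.

By (F1), $y'=Az$ for some $z\ge0$ supported in $F_k$. Its reward is $\lambda^*\cdot y'$. This is maximal by weak duality, since any competing circulation can be completed by slacks and a null circulation. So at $y'$ the lexicographic optimal values are $\lambda^*\cdot y',0,\dots,0$ through level $k$.

The value of an LP is Lipschitz in its right-hand side wherever it is finite. By induction on the level, each lexicographic value is therefore Lipschitz in $y$. Comparing $y$ with $y'$ gives both bounds. ∎

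### B.2 Proof of Theorem 4.1

**Step 1: a stopped comparison.** Fix a large constant $H\ge256$ and run the algorithm ignoring the limits on time and inventory. Call epoch $i$ *bad* if $|\eta_i|>h_i^{5/8}$. Let $I$ be the first $i$ such that $h_i\le H$ or epoch $i-1$ was bad. We have

$$y_{i+1}/h_{i+1}=y_i/h_i-\eta_i/h_{i+1}.$$

Until a bad epoch occurs, this ratio stays within $\sum_{h_i>H}h_i^{-1/8}\le\varepsilon_0$ of $\bar\rho$. Hence Lemma B.2 applies in every epoch $i<I$. If such an epoch is not bad, it ends with $y_{i+1}>0$, so the real process completes it.

Let $U_i$ be the reward of epoch $i$. For $i<I$, Lemmas B.1 and B.2 give

$$\mathbb E[U_i+\lambda^*\cdot y_{i+1}\mid\text{past}]\ge\lambda^*\cdot y_i-C\big(1+\operatorname{dist}(y_i,L_0)\big).$$

If no epoch is bad, then $|y_I|\le C$. If epoch $i$ is bad, we discard both $U_i$ and $\lambda^*\cdot y_{i+1}$, which are at most $C(h_i+|\eta_i|)$. By Lemma B.1 and Cauchy–Schwarz, this costs $O(h_i^{-1/2})$ in expectation, and these costs have bounded sum.

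Put $\Delta_{k,i}=\mathbb E[\operatorname{dist}(y_i,L_k);\,i<I]$. Telescoping from $\lambda^*\cdot y_0=TG$ bounds the regret by

$$C+C\sum_{i:\,h_i>H}(1+\Delta_{0,i}).\tag{4}$$

**Step 2: propagating the errors.** Since $\theta_i\le1/4$ when $h_i>H$, the two lemmas and Jensen's inequality give, for $k<d$,

$$\Delta_{k,0}=0,\qquad \Delta_{k,i+1}\le\tfrac14\Delta_{k,i}+C\big(1+\sqrt{\Delta_{k+1,i}}\big).\tag{5}$$

Suppose $d<\infty$. Then $\Delta_{d,i}\le Ch_i\le C2^{-i}T$. Downward induction on $k$, with an inner induction on $i$, yields

$$\Delta_{k,i}\le C\big(1+(2^{-i}T)^{2^{k-d}}\big).$$

Thus (4) is $O(T^{2^{-d}})$.

Suppose $d=\infty$, and take $k$ with $F_{k+1}=F_k$. Then (5) keeps $\Delta_{k,i}$ bounded, and $\Delta_{0,i}\le\Delta_{k,i}$. Thus (4) is $O(\log\log T)$. ∎

### B.3 Proof of Theorem 4.2

We use a form of Burkholder's weak-type inequality (Burkholder, 1966).

**Lemma B.3.** Let $Y$ be a vector martingale with $Y_0=0$ and increments of norm at most $K$. Let $V_n$ be the sum of the conditional second moments of its first $n$ increments. Then, for $v>0$,

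$$\mathbb P(V_n\ge v)\le\big(2/\sqrt v+K/v\big)\,\mathbb E|Y_n|.$$

*Proof.* Let $\sigma$ be the first time that $|Y|\ge\sqrt v$, capped at $n$. Doob's inequality gives $\mathbb P(\sigma<n)\le\mathbb E|Y_n|/\sqrt v$. Also

$$\mathbb EV_\sigma=\mathbb E|Y_\sigma|^2\le(\sqrt v+K)\,\mathbb E|Y_\sigma|\le(\sqrt v+K)\,\mathbb E|Y_n|.$$

Apply Markov's inequality to $V_\sigma$. ∎

Fix an optimal policy, write $R=R(T)$, and let $N,M$ be as in (3). Note that $\mathbb EM=0$ and $\mathbb E|M|^2\le CT$.

**Step 1: columns outside $Q_0$ are expensive.** Multiplying (3) by $\lambda^*$ and taking expectations gives

$$\mathbb E\,N(F_0^c)\le CR.\tag{6}$$

For $k<d$, let $M^k$ be the projection of $M$ on $L_k^\perp$. Projecting (3) gives

$$|M^k|\le C\big(1+N(F_k^c)\big).\tag{7}$$

Each use of a decision in $F_k\setminus Q_k$ adds at least a fixed positive amount to the conditional variance of $M^k$. By Lemma B.3,

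$$\mathbb P\big(N(F_k\setminus Q_k)\ge v\big)\le C\,\mathbb E|M^k|/\sqrt v,\qquad v\ge1.\tag{8}$$

Put $D=1+N(Q_0^c)$. Taking $k=0$ in (6)–(8), we obtain

$$\mathbb P(D\ge v)\le CR/\sqrt v.\tag{9}$$

**Step 2: depth one.** Multiplying (3) by the vector $f$ of (F4) gives

$$N(Q_{d-1}^c)\ge cT-C|M|-C.\tag{10}$$

If $d=1$, then $D\ge cT$ with probability tending to one. So (9) gives $R\ge c\sqrt T$.

**Step 3: depth two.** We may assume that $R\le T^{1/3}$. Multiplying (3) by the vector $g$ of (F3) gives

$$c\,N(Q_0\setminus F_1)\le-g\cdot M+CD.\tag{11}$$

By (9) and (11), $N(F_1^c)/T\to0$ in probability. By (10), therefore, $N(F_1\setminus Q_1)\ge cT$ with probability at least $1/2$ for large $T$. Now (8) yields $\mathbb E|M^1|\ge c\sqrt T$.

By (7) and (11), there is a constant $C_1$ such that

$$W:=\big(|M^1|+C_1\,g\cdot M\big)^+\le CD.$$

We have $\mathbb EW\ge\mathbb E|M^1|\ge c\sqrt T$ and $\mathbb EW^2\le CT$. The Paley–Zygmund inequality gives $\mathbb P(D\ge c\sqrt T)\ge c$. Hence (9) gives $R\ge cT^{1/4}$. ∎

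## Appendix C. Proofs for Section 5

### C.1 Proof of Lemma 5.1

Rescale the steps so that $|v|_\infty\le1$. The states are the hubs and the possible outcomes (step, next hub). There are resources $(i,\pm)$ for $i\le D$, each with capacity ratio one. The null action leaves the state unchanged, and every other action earns one.

At a hub, the non-null actions are its arms, repeated if necessary to fill a common action set. Each consumes one unit of every resource and moves to the drawn outcome. At an outcome with step $v$, every non-null action consumes $1\pm v_i$ of resource $(i,\pm)$ and moves to the next hub. With one hub, this instance is communicating.

Let $n=\lfloor T/2\rfloor$. After $t$ non-null rounds, $k=\lfloor t/2\rfloor$ pulls are complete and the largest total consumption of a resource is $t+|S_k|_\infty$.

Follow an optimal aiming policy without null actions. If a resource is depleted at $t<T$, then

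$$T-t\le|S_k|_\infty\le|S_n|_\infty+(T-t+1)/2.$$

So $T-V_T^*\le C(1+\ell(n))$.

Conversely, any allocation policy defines an aiming policy, which we complete arbitrarily to $n$ pulls. If it earns $t$, then $t+|S_k|_\infty\le T+2$, so $|S_n|_\infty\le C(T-t+1)$. Hence $\ell(n)\le C(1+T-V_T^*)$.

Finally, $G\le1$. Equality holds if $V_T^*/T\to1$. It also holds if there is a zero-step loop, which is a feasible solution of value one. ∎

### C.2 A random walk outside a wedge

On the complement of $\mathcal K$, use polar coordinates $(r,\varphi)$ with $|\varphi|<\pi/(2\beta)$. Let $u=r^\beta\cos\beta\varphi$ there, and $u=0$ on $\mathcal K$. The cosine is at most $C\operatorname{dist}(y,\mathcal K)/r$, so

$$0\le u(y)\le C\operatorname{dist}(y,\mathcal K)^\beta.\tag{12}$$

Let $Y$ be simple random walk started at $y\in\mathbb Z^2$. Let $\sigma$ be the first time it is within distance $r_0$ of $\mathcal K$. The next estimates are of a classical kind, and we prove the uniform version that we need.

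**Lemma C.1.** For a large enough constant $r_0$:

1. $|\mathbb E\,u(Y_{\nu\wedge\sigma})-u(y)|\le1$ for every bounded stopping time $\nu$;
2. $\mathbb E[\sigma\wedge n]\le C(1+|y|)^\beta n^{1-\beta/2}$ for every $n\ge1$.

*Proof.* We may assume that $\sigma>0$. Each function $f$ below is smooth outside $\mathcal K$, up to the boundary rays, and homogeneous of some degree $\gamma$. By Taylor's formula, its one-step drift before $\sigma$ is $\frac14\Delta f+O(r^{\gamma-4})$.

We have $\Delta u=0$ and $\Delta r^{-1/2}=\frac14r^{-5/2}$. For large $r_0$, both $r^{-1/2}+u$ and $r^{-1/2}-u$ are therefore submartingales until $\sigma$. Since $0\le r^{-1/2}\le1$ up to that time, part 1 follows.

Part 2 is trivial if $|y|\ge\sqrt n$. Otherwise, let $\nu$ be the first time that $|Y|\ge\sqrt n$, capped at $n$. The function $f=r^2\cos^2\beta\varphi$ satisfies

$$f\le r^{2-\beta}u,\qquad \Delta f=2\beta^2+4(1-\beta^2)\cos^2\beta\varphi\ge\tfrac12.$$

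Its drift is at least $1/16$ for large $r_0$. By part 1,

$$\mathbb E[\nu\wedge\sigma]\le16\,\mathbb Ef(Y_{\nu\wedge\sigma})\le16(\sqrt n+1)^{2-\beta}(|y|^\beta+1).$$

Finally, $\mathbb E|Y_{\nu\wedge\sigma}|^2=|y|^2+\mathbb E[\nu\wedge\sigma]$, so

$$\mathbb E[\sigma\wedge n]\le\mathbb E[\nu\wedge\sigma]+n\,\mathbb P(|Y_{\nu\wedge\sigma}|\ge\sqrt n)\le2\,\mathbb E[\nu\wedge\sigma]+|y|^2.$$

Since $|y|^2\le|y|^\beta n^{1-\beta/2}$, this proves part 2. ∎

### C.3 Proof of Theorem 5.2

**Step 1: the upper bound.** We play in phases and measure displacements from the start of the current phase. With $h$ pulls left, and $h$ above a fixed constant, a phase has four parts.

1. Cruise $\lceil h/2\rceil$ times. Call the displacement $X$.
2. Cancel $X$ with $|X|$ steering pulls. Call the planar displacement $Y_0$.
3. Steer with alternating signs until the planar displacement $Y$ is within $r_0$ of $\mathcal K$, for at most $\lfloor h/8\rfloor$ pulls.
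4. On success, cancel $Y$ up to $O(1)$ by sliding. On failure, cancel it exactly with $|Y|_1$ repair pulls.

We have $\mathbb E|Y_0|^2=\mathbb E|X|\le\sqrt h$. By Lemma C.1, part 3 lasts $O(h^{1-\beta/4})$ pulls in expectation. Hence it fails with probability $O(h^{-\beta/4})$, and $\mathbb E|Y|^2=O(h^{1-\beta/4})$. By Hölder's inequality, the net displacement of the phase has expected norm at most

$$C+C\,\mathbb E\big[|Y|^{1/2};\text{failure}\big]\le C+C\,(h^{-\beta/4})^{3/4}(h^{1-\beta/4})^{1/4}\le Ch^{(1-\beta)/4}.$$

The phase runs out of pulls only if $|X|+|Y|\ge ch$. This has probability $O(1/h)$ and costs $O(h)$. Each phase at least halves $h$, so summing gives $\ell(n)=O(n^{(1-\beta)/4})$.

**Step 2: the planar walk must stop near $\mathcal K$.** Fix an optimal deterministic policy and write $\ell=1+\ell(n)$. Let $N_{\rm c},N_{\rm s},N_{\rm r},N_{\rm g}$ count its cruise, steer, repair and slide pulls. Draw the randomness of the three random arm types from independent sequences. Let $X$ and $Y$ be the random walks formed by the cruise and steer sequences. Then $N_{\rm s}$ is a stopping time for $Y$, in the filtration that reveals the other two sequences at the start.

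The last coordinate of $S$ is a martingale with total conditional variance $N_{\rm r}$. Lemma B.3 gives $\mathbb P(N_{\rm r}\ge v)\le C\ell/\sqrt v$. The planar coordinate of $S_n$ equals $Y_{N_{\rm s}}$, plus a vector of norm at most $N_{\rm r}$, minus a vector of $\mathcal K$ of norm at least $cN_{\rm g}$. Therefore

$$\mathbb P\big(\operatorname{dist}(Y_{N_{\rm s}},\mathcal K)\ge v\big)\le C\ell/\sqrt v\quad(v>0),\qquad N_{\rm g}\le C(N_{\rm s}+N_{\rm r}+|S_n|).\tag{13}$$

**Step 3: steering is unavoidable.** Fix $\varepsilon\in(0,1)$ and let $t=\lfloor\varepsilon\sqrt n\rfloor$. Step 1 gives $\ell\le Cn^{1/8}$. So with probability $1-o(1)$ we have $N_{\rm r}\le\sqrt n$ and $|S_n|\le\varepsilon\sqrt n$.

If also $N_{\rm s}<t$, then $N_{\rm c}\ge n-C\sqrt n$ and $|X_{N_{\rm c}}|\le2\varepsilon\sqrt n$. The oscillation of $X$ on $[n-C\sqrt n,n]$ is $o(\sqrt n)$ in probability. By the central limit theorem,

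$$\mathbb P(N_{\rm s}<t)\le\mathbb P(|X_n|\le3\varepsilon\sqrt n)+o(1)\le3\varepsilon+o(1).\tag{14}$$

**Step 4: the lower bound.** By homogeneity and the central limit theorem, $\mathbb P(u(Y_t)\ge t^{\beta/2})$ is bounded below for large $t$. For a small fixed $\varepsilon$, the event

$$\mathcal E=\{N_{\rm s}\ge t,\ u(Y_t)\ge t^{\beta/2}\}$$

therefore has probability at least $c$. It is determined at time $t$ of the walk $Y$.

On $\mathcal E$, restart the walk at time $t$. Let $Y^*$ be its value at $N_{\rm s}$ or when it first comes within $r_0$ of $\mathcal K$, whichever is earlier. For large $n$, Lemma C.1 gives

$$\mathbb E[u(Y^*);\mathcal E]\ge c\,t^{\beta/2},\qquad \mathbb E[|Y^*|^2;\mathcal E]\le C\,t^{\beta/2}n^{1-\beta/2}.$$

By the second bound, the event $|Y^*|>L\sqrt n$ contributes at most $CL^{\beta-2}t^{\beta/2}$ to the first expectation. Fix $L$ so that this is at most half of its lower bound. On the remaining event, (12), (13) and $\beta>1/2$ give

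$$c\,t^{\beta/2}\le C+C\int_0^{L\sqrt n}v^{\beta-1}\frac{\ell}{\sqrt v}\,dv\le C\ell\,n^{\beta/2-1/4}.$$

Since $t=\Theta(\sqrt n)$, we conclude that $\ell\ge c\,n^{(1-\beta)/4}$.

**Step 5: the three variants.** Without slide arms, omit part 3 of each phase and always repair. A phase then costs $C(1+\mathbb E|Y_0|^{1/2})\le Ch^{1/8}$.

For the matching lower bound, (13) and (14) hold with $\mathcal K=\{0\}$. Since $\Delta r^{1/4}=r^{-7/4}/16$, the process $|Y|^{1/4}$ is a submartingale outside a fixed ball. Optional stopping on the event $\{N_{\rm s}\ge t,\ |Y_t|\ge\sqrt t\}$ gives $\mathbb E|Y_{N_{\rm s}}|^{1/4}\ge ct^{1/8}-C$. Integrating (13) gives $\mathbb E|Y_{N_{\rm s}}|^{1/4}\le C\sqrt\ell$. Hence $\ell\ge cn^{1/8}$.

With only cruise and steer, omit parts 3 and 4, so that a phase costs $O(h^{1/4})$. Estimate (14) still holds, since $N_{\rm r}=N_{\rm g}=0$ and $\ell=o(\sqrt n)$. Lemma B.3, applied to the planar coordinate, gives $\ell\ge c\sqrt t\ge cn^{1/4}$.

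With only cruise, $S$ is a simple random walk. ∎

## Appendix D. Proof of Theorem 6.1

### D.1 No exponent lies between 1/2 and 1

If $\limsup V_T^*/T<G$, then $R(T)=\Theta(T)$. Otherwise, fix $T$ and let $T'\to\infty$ along horizons with $V^*_{T'}/T'\to G$. We scale down an optimal policy for horizon $T'$.

**Step 1: exits are rare.** Call a decision an *exit* if no circulation uses it. The other decisions form the support of one circulation, so they split into closed, strongly connected components. Travel between positions of a component has geometric tails.

Strict complementarity gives a function $v$ on positions such that $v(x)-P_e\cdot v$ is at least one for exits $e=(x,a)$, and zero for other decisions. So from any history, the expected number of future exits is at most $\max v-\min v$. Iterating Markov's inequality, any policy takes at most $C\log T$ exits with probability $1-O(1/T)$, uniformly in $T'$.

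**Step 2: simulation.** Put $\varepsilon=T^{-1/2}\log^2T$ and $\gamma=(1-\varepsilon)T/T'$. Starting from the real position, privately simulate the $T'$-policy until it is about to take an exit or its horizon ends.

This segment, if nonempty, stays in one component. By (2) and Hoffman's bound (Hoffman, 1952), its counts are within $C(1+M^*)$ of a circulation $w$ on that component. Here $M^*$ is the largest norm of the simulated cumulative noise.

Execute $\gamma w$ in the real system. Then travel to the position of the exit and take it. Give the real next position to the simulation, and repeat. The simulated path has exactly the law of the $T'$-policy.

**Step 3: comparison.** As $T'\to\infty$, we have $\gamma M^*\to0$ in probability. By Step 1 and Lemma B.1, with probability $1-O(1/T)$ the real counts equal $\gamma$ times the simulated counts, up to $O(\sqrt T\log^{3/2}T)$.

For large $T$, this error is smaller than the reserve $\varepsilon T\bar\rho$, so the real process exhausts neither time nor inventory. Hence $V_T^*\ge(1-\varepsilon)TG-O(\sqrt T\log^{3/2}T)$. ∎

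### D.2 Every exponent below 1/2

Let $q=4^{\alpha-1}\in(1/4,1/2)$. We build an aiming problem with a clock coordinate and two coordinates $x_0,x_1$.

- The *initial hub* has a cruise arm, which stays there and adds a fair sign to $x_0$. It also has an arm leading to stage hub $0$.
- *Stage hub* $i\in\{0,1\}$ has a convert arm, which stays there, subtracts $1$ from $x_i$ and adds $2$ to $x_{1-i}$. It also has a leave arm. This leads to stage hub $1-i$ with probability $q$, and to final hub $i$ otherwise.
- *Final hub* $i$ is absorbing. Its arms idle, add $1$ to $x_i$, or add either of $\pm1$ to $x_{1-i}$.

Cruising adds $1$ to the clock, and every other pull subtracts $1$. Toss the coins of the leave arms in advance, and let $\Gamma$ be the index of the first one that leads to a final hub. Then $\mathbb P(\Gamma=k)=(1-q)q^{k-1}$. Let $X$ be the value of $x_0$ when cruising ends. It is independent of $\Gamma$.

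**Upper bound.** Cruise $\lfloor n/2\rfloor$ times. In the $k$-th stage, convert $2^{k-1}X^+$ times and leave. In the final hub, cancel what remains and idle.

This ends with $|S_n|\le1$ unless $2^{\Gamma+1}(|X|+1)>n/2$. That event has probability at most

$$C\,\mathbb E\big[((|X|+1)/n)^{2-2\alpha}\big]\le Cn^{\alpha-1},$$

and it costs $O(n)$. So $\ell(n)=O(n^\alpha)$.

**Lower bound.** Take an optimal deterministic policy. By the clock, its number of cruise pulls differs from $n/2$ by $o(n)$ in expectation. Hence $\mathbb EX^+\ge c\sqrt n$.

The cruise history determines the number $a_k$ of conversions in stage $k$ when $\Gamma\ge k$. We set $a_k=0$ if the pulls run out before that stage. Put $b_0=X/2$ and $b_k=a_k+a_{k-2}+\cdots\le n$ for $k\ge1$.

If $X>0$ and $\Gamma=k$, then coordinate $x_{(k-1)\bmod2}$ ends at $2b_{k-1}-b_k$ or above. Since $2q<1$, for every $K$,

$$\sum_{k\le K}q^{k-1}(2b_{k-1}-b_k)^+\ge(2q)^K\sum_{k\le K}2^{1-k}(2b_{k-1}-b_k)\ge(2q)^K\big(X-2^{1-K}n\big).$$

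Choose $K$ with $2^K=\Theta(\sqrt n)$ and $2^{1-K}n\le\mathbb EX^+/2$. Taking expectations on $\{X>0\}$ gives $\ell(n)\ge c(2q)^K\sqrt n\ge cn^\alpha$. Lemma 5.1 completes the proof. ∎

### D.3 Undecidability

Halting is undecidable for two-counter machines started with zero counters (Minsky, 1967). We encode such a machine as an aiming problem with a clock and two banks $a,a'\in\mathbb R^3$.

**Construction.** Every pull adds $1$ to the clock. The initial hub has an arm to proceed and a load arm. The load arm stays there, adds $(1,1,1)$ to $a$, and also subtracts a large integer $L$ from the clock. We use two gadgets.

- A *write* hub for a bank has arms that change that bank by a signed unit vector, and an arm to proceed.
- A *check* of a rational polyhedral cone $\mathcal C\subseteq\mathbb R^6$ has one arm, which proceeds with probability $1/2$. Otherwise it diverts to an absorbing hub, whose arms idle or subtract a generator of $\mathcal C$ from $(a,a')$.

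After a diversion at $v=(a,a')$, we always have $|S_n|\ge\operatorname{dist}(v,\mathcal C)$. If this distance is $O(1)$, both banks can be brought to $O(1)$ in $O(1+|v|)$ pulls.

Counter values $\nu_1,\nu_2$ after $k$ machine steps have the *code* $2^{-k}(n/L)(1,2^{-\nu_1},2^{-\nu_2})$. One step maps a code $a=(a_0,a_1,a_2)$ to $Ja/2$, where the diagonal matrix $J$ halves, doubles or keeps the relevant entry. The zero branch of a test has the guard $a_i=a_0$, and the nonzero branch has the guard $a_i\le a_0/2$.

For each instruction, the controller picks a branch if there is one. It then writes $a'$, passes a check of the guard and of $a'=Ja/2$, writes $a$, and passes a check of $a=a'$. The halting instruction is an absorbing hub that can only idle. Finally, we add an unreachable hub with a zero-step loop, so that $G=1$.

**If the machine runs forever.** Load $\lfloor n/L\rfloor$ times, follow the true computation, and write the true codes rounded to integers. A diversion at the $k$-th check can be completed with $|S_n|=O(1)$ using $O(n/L+k)$ non-idle pulls.

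The cones come from a fixed finite family, so one value of $L$ works for all machines. With that value, the pulls suffice whenever $k\le cn$. The remaining event has probability $O(2^{-cn})$. Hence $\ell(n)=O(1)$.

**If the machine halts after $k$ steps.** Take an optimal deterministic policy and suppose that $\ell(n)\le\varepsilon n$. Consider its run without diversions. By the clock, $a$ is within $O(\varepsilon n)$ of the initial code after loading.

Each of the first $2k$ checks on this run is the first to divert with probability at least $4^{-k}$. So each is violated by $O(\varepsilon n)$. A wrong branch would violate its guard by order $n$. For small $\varepsilon$, induction shows that the run follows the true computation, and that the bank not being written always holds a true code up to $O(\varepsilon n)$.

The run ends in the halting hub or runs out of pulls earlier. Either way it ends with $|S_n|\ge cn$, and it has probability at least $4^{-k}$. This is a contradiction for small $\varepsilon$. Hence $\ell(n)=\Theta(n)$, and Lemma 5.1 completes the reduction. ∎

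## Appendix E. Proof of Theorem 7.1

We show that $R(T)/\sqrt T\to\kappa$. The statement about $d$ then follows from Theorems 4.1 and 4.2. Note that $\psi$ is Lipschitz and positively homogeneous.

### E.1 From a Gaussian strategy to a policy

**Step 1: imitating the strategy.** Fix a Gaussian strategy and let $T'=T-T^{2/3}$. In stage $k$, sample $w_k$ from its conditional law given the earlier pairs $(w_i,Z_i)$. Execute the decision part of $T'w_k$.

Consider a mode $\mu$ of weight $n_\mu\le1$ in $w_k$. By the ergodic theorem and the martingale central limit theorem, its noise divided by $\sqrt T$ is within $o(1)$ of $\mathcal N(0,n_\mu\Sigma(\mu))$ in 1-Wasserstein distance. This holds uniformly in $n_\mu$, since both laws have second moment $O(n_\mu)$.

Coupling mode by mode with private randomness, we generate $Z_k$ with the exact conditional law $\mathcal N(0,\Sigma(w_k))$. The total noise $M$ of all stages then satisfies

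$$\mathbb E\Big|M/\sqrt T-\sum_kZ_k\Big|=o(1).$$

**Step 2: one final solve.** Let $N$ count the decisions so far, and give it the slack entries of $T'\sum_kw_k$. Let $y$ be the remaining time and inventory minus these slacks. By (2),

$$y=T\bar\rho-AN-M+O(1).$$

By Lemma B.1, $y=T^{2/3}\bar\rho+O(\sqrt{T\log T})$ with probability $1-O(1/T)$. On this event the process has not stopped, and the value of (1) with right-hand side $y$ is $\min_{\lambda\in\Lambda}\lambda\cdot y$. Every $\lambda\in\Lambda$ satisfies $\lambda\cdot A_e=r_e$ on $F_0$. So this value is at least

$$TG-r\cdot N-\psi(M)-C\big(1+N(F_0^c)\big).$$

Only travel contributes to $N(F_0^c)$, so its mean is $O(1)$.

Now execute $1-T^{-1/4}$ times an optimal solution for $y$. All its modes are reachable because the instance is communicating. The shrinkage costs $O(T^{5/12})$ and leaves a reserve of that order. By Lemma B.1, the reserve suffices with probability $1-O(1/T)$.

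Hence $R(T)\le\mathbb E\psi(M)+O(T^{5/12})$. This proves $\limsup R(T)/\sqrt T\le\kappa$.

### E.2 From a policy to a Gaussian strategy

Take an optimal deterministic policy, with $N,M$ as in (3). Multiplying (3) by each $\lambda\in\Lambda$ gives $r\cdot N\le TG-\psi(M)+C$. So

$$R(T)\ge\mathbb E\psi(M)-C.\tag{15}$$

**Step 1: coupling the transitions.** Give each decision $e$ its own i.i.d. sequence of next positions. Let $\xi_e(n)$ be the total noise of its first $n$ entries, so that $M=\sum_e\xi_e(N_e)$. By Theorem 4.1 and (6), $\mathbb EN(F_0^c)=O(\sqrt T)$. The decisions outside $F_0$ therefore contribute $O(T^{1/4})$ to $M$ in $L^2$.

Fix a large integer $K$. For the decisions $e\in F_0$, take independent Brownian motions $B_e$ with covariances $\Sigma_e$. Cut the sequence of $e$ into blocks of length $\lceil T/K\rceil$. Generate its $i$-th block from $B_e(i/K)-B_e((i-1)/K)$ and independent auxiliary randomness. By the central limit theorem, we can do this so that the block's noise divided by $\sqrt T$ differs from that increment by $o(1)$ in $L^2$.

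**Step 2: the strategy.** The strategy knows the initial request, the auxiliary randomness and the sequences outside $F_0$. Playing $w$ reveals the next $w_e$ time units of each $B_e$. Its observation is the sum of these increments.

Let $\varepsilon=C/K$ satisfy $\varepsilon z^0_e\ge3/K$ on $F_0$, with $z^0$ from (F1). Split the horizon into $K$ periods of at most $\lceil T/K\rceil$ rounds. The strategy acts as follows.

1. It plays $\varepsilon z^0$.
2. For each period in turn, it simulates the policy through that period. It then plays the circulation on $F_0$ nearest to the period's counts divided by $T$. In the last period it also plays the slack entries of $N/T$ that belong to $F_0$.
3. It plays a last vector, as near to $\varepsilon z^0$ as possible, that brings its total play $\bar w$ to $A\bar w=(1+2\varepsilon)\bar\rho$.

The simulation might need an unrevealed block, or a prescribed play might make the last equation unattainable. In either case the strategy instead ends at once with a play that attains the equation.

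These exceptions have probability $o(1)$. Indeed, by (2) and Hoffman's bound, each play in item 2 is within $o(1)$ of the scaled counts, in probability. So each $B_e$ is always revealed $3/K-o(1)$ beyond the current scaled count, while the next period needs at most $2/K$. By (3), the total $w$ after item 2 satisfies $Aw=(1+\varepsilon)\bar\rho+o(1)$, with the error in $L_0$. By (F1), item 3 is then possible with a play $\varepsilon z^0+o(1)$.

**Step 3: comparison.** With probability $1-o(1)$, we thus have $|\bar w_e-N_e/T|\le C/K$ on $F_0$. On this event, $B_e(\bar w_e)$ and $\xi_e(N_e)/\sqrt T$ differ by at most the coupling errors plus $C$ times the largest oscillation of $B_e$ or $\xi_e/\sqrt T$ within one block.

There are $O(K)$ blocks, and each oscillation has fourth moment $O(K^{-2})$. So the largest has mean $O(K^{-1/4})$. The exceptional event contributes $o(1)$, because second moments are bounded. Therefore

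$$\mathbb E\Big|\sum_eB_e(\bar w_e)-M/\sqrt T\Big|\le CK^{-1/4}+o(1).$$

Dividing the plays by $1+2\varepsilon$ and the observations by $\sqrt{1+2\varepsilon}$ gives a Gaussian strategy. By (15),

$$\kappa\le\sqrt{1+2\varepsilon}\,\kappa\le R(T)/\sqrt T+CK^{-1/4}+o(1).$$

Letting $T\to\infty$ and then $K\to\infty$ proves $\liminf R(T)/\sqrt T\ge\kappa$. ∎
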